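# On Strategic Evaders under Random Detection: A Polylogarithmic Prophet Inequality for Survival Time in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential network interdiction from the evader's side when the interdictor's feedback is random. The evader ships at unit rate, in continuous time, between two nodes of an undirected network with $m$ edges. An edge is detected once its cumulative use reaches a hidden lifetime, and the interdictor may block up to $k$ detected edges. The lifetimes are independent and have increasing failure rate on average, as exponential lifetimes do. The evader can sample from their distributions, and she wants to delay the moment at which she is cut off. If all detected edges are blocked, then an evader who knows the lifetimes survives for a time equal to the maximum flow with the lifetimes as capacities. We give an efficient policy that obtains, in expectation, an $\Omega(1/\log^{14}m)$ fraction of this time on every undirected network. In contrast, greedy evasion, fixed disjoint paths and electrical routing can all lose a factor polynomial in $m$. For arbitrary $k$ and $\eta\in(0,1]$, our policy obtains against every interdictor with budget $k$ an $\Omega(\eta^5/\log^{14}m)$ fraction of what a clairvoyant evader can guarantee against budget $(1+\eta)k$. The proof rests on a structural theorem: with high probability, all edges that are much weaker than their position in the network would suggest can be deleted at once with little loss of flow.

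## 1. Introduction

In a network interdiction problem an *evader* (she) travels between two nodes, and an *interdictor* (he) blocks a limited number of edges to obstruct her [7]. Borrero et al. [1, 2] introduced a repeated version in which the interdictor discovers the network by watching the evader. They show that simple interdiction policies do well if the evader is greedy, that is, if she always takes a shortest available path. Yang et al. [14] study weaker feedback under the same assumption.

Our starting point is the work of Ketkov and Prokopyev [8], who take the evader's side and ask how good evasion policies can be constructed. Their examples expose the main danger: a single path may give away several edges that could have served different routes. They prove that the evader's problem is NP-hard for two decision epochs, and they propose a heuristic without a performance guarantee. They also observe that disjoint paths are optimal for two epochs if the budget is large and the interdictor initially knows nothing. Finally, they suggest stochastic environments as a subject for further study.

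In [8] an edge is discovered the first time it is used, so the evader knows exactly what each trip gives away. A covert route, however, is often used many times before it is noticed. Then even the case of a large budget becomes difficult. The evader must build a large flow in a network with random capacities. She learns a capacity only by exhausting it, and she cannot cancel flow that she has already shipped. Can she do nearly as well as a *clairvoyant* evader, who knows in advance when each edge will be detected? A guarantee of this kind is called a prophet inequality [9]. It also bounds the loss against the best non-clairvoyant policy.

The closest result that we know is due to Lyons, Pemantle and Peres [10]. They show that the expected maximum flow with exponential capacities is at least an effective conductance, and that this is tight up to a factor of two on trees. On general networks, as we show below, following the electrical flow can lose a polynomial factor. We are not aware of an earlier subpolynomial guarantee for all undirected networks.

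The contributions and the structure of the paper are as follows.

- In Section 2 we formulate the model and state the main result, a polylogarithmic prophet inequality (Theorem 1). Unlike [8], we work with undirected networks and continuous time, and the objective is survival time rather than general path costs. The lifetimes are independent and have increasing failure rate on average. For a limited budget, the benchmark faces a slightly larger budget than our policy does.
- In Section 3 we show that three natural policies lose a polynomial factor, even with identical exponential lifetimes.
- In Section 4 we assign a *level* to each edge. We prove that the edges whose lifetimes fall far below their levels are jointly dispensable (Theorem 2).
- In Section 5 we turn the levels into tolls. Greedy evasion with respect to these tolls attains the guarantee of Theorem 1.

Several tools are borrowed. The exponential tolls follow Garg and Könemann [6]. Lemma 3 adapts the constructions of shallow Steiner trees in [3, 11]. Theorem 2 is inspired by connectivity-based edge sampling [5], and by the bound of Easo, Severo and Tassion [4] on the number of minimal cutsets in graphs where percolation survives. Neither applies directly, since our capacities have many scales and some deleted edges are poorly connected in the realized network. The proof of Lemma 4 is an encoding argument in the spirit of [12].

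**Notation.** Let $G=(N,A)$ be a connected undirected graph with $m\ge2$ edges, source $s$ and destination $f$. Parallel edges are allowed. A *cut* is the set $\delta(S)$ of edges with exactly one end in $S$, where $s\in S$ and $f\notin S$. For a vector $u$ and $C\subseteq A$ we write $u(C)=\sum_{a\in C}u_a$.

A *flow* assigns nonnegative weights to simple paths. Its *value* is the total weight, and its *load* on an edge is the weight of the paths through that edge. It is *feasible for $u$* if the load on each edge $a$ is at most $u_a$. Let $\Phi(u)$ be the maximum value of a feasible flow from $s$ to $f$. For $v\notin\{s,f\}$, let $\kappa_v(u)$ be the maximum value of a feasible flow from $v$ to the set $\{s,f\}$. Finally, $\log$ has base two, and
$$\ell=10+\lceil\log m\rceil,\qquad L=4\ell .$$

## 2. Mathematical Model

Each edge $a$ has a random *lifetime* $X_a$. Initially no edge is detected. At each time $t\ge0$ the following takes place.

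1. The interdictor blocks a set $I(t)$ of at most $k$ detected edges.
2. The evader observes $I(t)$ and ships along an $s$–$f$ flow of value one that avoids it, for example a single path.
3. The *exposure* $\xi_a(t)$ is the integral of the load on $a$ up to time $t$. Edge $a$ is detected as soon as $\xi_a(t)\ge X_a$.

The *survival time* $\tau$ is the first time at which $I(t)$ contains a cut. We make three assumptions.

**A1.** Both players change their decisions finitely often in every bounded time interval. The interdictor is otherwise arbitrary. He may know $G$, $X$ and the evader's random choices.

**A2.** The lifetimes are independent, positive and finite, and
$$\Pr(X_a>ry)\le\Pr(X_a>y)^r\qquad\text{for all } y\ge0,\ r\ge1. \tag{1}$$

**A3.** The evader knows $G$ and $k$, and she can draw independent samples from the distribution of $X$. She does not see the actual vector $X$.

Condition (1) is known as *increasing failure rate on average*. It holds if each edge in use is detected at its own constant rate, or at a rate that grows with its exposure.

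Survival time corresponds to a special case of the cumulative loss in [8]. Suppose that the edges of $G$ are free, and that there is also an unblockable route of cost $M$. If the interdictor keeps a cut once he has one, then the loss over a horizon $T$ is $M(T-\min\{\tau,T\})$.

**Definition 1.** The interdictor is *exhaustive* if $k\ge m$ and he blocks all detected edges. For real $K\ge1$, let
$$\Phi_K(X)=\min\{X(C):\ C\text{ is a cut and }|C|\le K\},$$
where $\min\emptyset=\infty$. In particular, $\Phi_K=\Phi$ for $K\ge m$.

**Proposition 1.** *An interdictor with budget $\lfloor K\rfloor$ who knows $G$ and $X$ can ensure $\tau\le\Phi_K(X)$ against every evader. Against the exhaustive interdictor every evader has $\tau\le\Phi(X)$, and a clairvoyant evader can attain equality.*

*Proof.* If all detected edges of a cut $C$ are kept blocked, then the total exposure of its undetected edges grows at rate at least one. Hence $\tau\le X(C)$, which gives both upper bounds. A clairvoyant evader can use a maximum flow for $X$, scaled to value one. Then no edge is detected before time $\Phi(X)$. ∎

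**Theorem 1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $G$ be undirected, assume A1–A3, and let $k\ge1$ and $\eta\in(0,1]$. Against every interdictor with budget $k$, Algorithm 1 of Section 5 satisfies*
$$\Pr\left(\tau\ \ge\ \frac{c_0\,\eta^5}{\log^{14}m}\ \mathbb E\,\Phi_{(1+\eta)k}(X)\right)\ge\frac14 .$$
*Consequently, for every horizon $T\in(0,\infty]$,*
$$\mathbb E\min\{\tau,T\}\ \ge\ \frac{c_0\,\eta^5}{4\log^{14}m}\ \mathbb E\min\{\Phi_{(1+\eta)k}(X),T\}.$$

For the exhaustive interdictor we may take $\eta=1$, and the benchmark is exactly the survival time of the clairvoyant evader. We have not optimized the exponent, and our constant $c_0$ is very small. The result is an asymptotic one.

## 3. Limitations of Simple Evasion Policies

The *greedy* policy uses an unblocked path with the fewest edges. The *electrical* policy uses the unit electrical flow of the unblocked network, with unit conductances. A *disjoint-path* policy fixes edge-disjoint paths in advance and stops when all of them are blocked.

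**Proposition 2.** *There are arbitrarily large networks, with exponential lifetimes of mean one, on which each of these policies survives against the exhaustive interdictor for expected time $O(m^{-1/10})\,\mathbb E\,\Phi(X)$.*

*Proof.* Let $q$ be a large odd integer and let $B=q^3$. Take nodes $s=v_0,v_1,\dots,v_q=f$, and join $v_{i-1}$ to $v_i$ by a *main bundle* of $B$ parallel edges. For $0<i<q$, join $v_i$ by a *ramp* to $s$ if $i$ is even, and to $f$ if $i$ is odd. A ramp consists of $4q^6$ bundles in series, each with $4B$ parallel edges. Thus $m=\Theta(q^{10})$, and the union of the main bundles is a cut.

Let $Z_i$ be the total lifetime of main bundle $i$. By Chernoff's bound, with probability tending to one, all $Z_i$ are at least $B/2$ and all ramp bundles have total lifetime at least $B$. Then the ramps allow us to send $B/2$ units through every main bundle, from its even end to its odd end. Hence $\mathbb E\,\Phi(X)\ge qB/4$.

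A disjoint-path policy has at most $qB$ paths. Each has at least $q$ edges, so it can be used for expected time at most $1/q$. The total is at most $B$.

For the other two policies, let $t_0$ be the first time at which some main bundle is completely blocked. Before $t_0$, each main bundle carries a load between $1-1/q$ and $1$. Indeed, the greedy evader uses no ramps. For the electrical policy, the resistance between $s$ and $f$ is at most $q$, while each ramp has resistance at least $q^3$. So the ramps together carry at most $1/q$.

With $Z=\min_iZ_i$, it follows that $Z\le t_0\le2Z_1$. At time $t_0$ the main bundles have total remaining lifetime at most $\sum_iZ_i-(q-1)Z$. Each $Z_i$ has mean and variance $B$, so $\mathbb EZ\ge B-\sqrt{qB}=B-q^2$. Therefore
$$\mathbb E\tau\le2B+qB-(q-1)(B-q^2)\le4B.\qquad∎$$

## 4. Structural Analysis of Networks with Random Lifetimes

In this section we fix a target $\varphi>0$, an accuracy $\gamma\in(0,1)$, and a random vector $Y$ that satisfies A2 and has $Y_a\ge\varphi/(2m)$ for all $a$. In Section 5, $Y$ will be a shift of $X$.

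A number $y$ is a *central value* of a random variable $Z$ if $\Pr(Z\le y)\ge1/3$ and $\Pr(Z\ge y)\ge1/3$.

**Definition 2.** Fix central values $\mu_a$ of $Y_a$ and $r_v$ of $\kappa_v(Y)$, and put $r_s=r_f=\infty$. The *level* of an edge $a$ with ends $v,v'$ is
$$\rho_a=\min\{\varphi,\mu_a,r_v,r_{v'}\}.$$

Levels are deterministic and lie in $[\varphi/(2m),\varphi]$. They reflect the surroundings of an edge as well as its own lifetime. For example, the middle of a long path without branches has a low level, because the flow that can leave it is limited by the weakest edge on each side.

Define
$$\varepsilon=\frac{\gamma}{2\ell^2},\qquad\alpha_1=\frac{\varepsilon}{512\,\ell^2},\qquad\alpha_2=\frac{\alpha_1^2}{16},\qquad\theta=\frac{\alpha_2\,\varepsilon}{4096\,\ell^3}. \tag{2}$$
Thus $\theta=\Theta(\gamma^3\ell^{-13})$. We call an edge $a$ *weak* if $Y_a\le\alpha_1\rho_a$, *very weak* if $Y_a\le\alpha_2\rho_a$, and *fragile* if $Y_a\le\theta\rho_a$. Let $Y^0$ be obtained from $Y$ by setting the entries of all fragile edges to zero.

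**Theorem 2.** *With probability at least $1-2^{-\ell}$,*
$$\Phi(Y^0)\ge\min\{\Phi(Y),\varphi\}-\gamma\varphi .$$

The idea of the proof is as follows. We connect the relevant nodes to $s$ and $f$ by a forest in which only a few edges on each root path need special attention. If fragile edges carried a noticeable part of a minimum cut, then this forest would let us guess many very weak edges without looking at their lifetimes. That is impossible.

### 4.1. Preliminaries

**Lemma 1.**

*(i) Let $g\ge0$ be nondecreasing and positively homogeneous of degree one, and let $y$ be a central value of $g(Y)$. Then $\Pr(g(Y)>ry)\le(2/3)^r$ for every integer $r\ge1$, and $\mathbb E\,g(Y)\le3y$. This part requires only A2.*

*(ii) With probability at least $1-2^{-\ell}$, the following holds. Every flow that is feasible for $Y$, has value at most $\varphi$, and consists of paths ending in $\{s,f\}$, is also feasible for $L\rho$.*

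*(iii) Given that an edge is weak, it is very weak with probability at most $3\alpha_2/\alpha_1$.*

*Proof.* (i) Let $Y'$ be the coordinatewise minimum of $r$ independent copies of $Y$. By (1) and independence, $rY'$ stochastically dominates $Y$. Hence
$$\Pr(g(Y)>ry)\le\Pr(g(Y')>y)\le\Pr(g(Y)>y)^r\le(2/3)^r.$$
Summing the tail gives $\mathbb E\,g(Y)\le y\sum_{r\ge0}(2/3)^r=3y$.

(ii) We have $(2/3)^L\le4^{-\ell}$ and $m+|N|\le2^\ell$. So, by (i), with probability at least $1-2^{-\ell}$ all the inequalities $Y_a\le L\mu_a$ and $\kappa_v(Y)\le Lr_v$ hold. The load of the flow on $a$ is at most $\min\{\varphi,Y_a\}$. If $v\notin\{s,f\}$ is an end of $a$, then the load is also at most $\kappa_v(Y)$, since the parts of the paths after $v$ form a feasible flow from $v$ to $\{s,f\}$.

(iii) Let $p=\Pr(Y_a>\alpha_1\rho_a)$ and $\alpha=\alpha_2/\alpha_1$. Since $\alpha_1\rho_a<\mu_a$, we have $p\ge1/3$. By (1), the edge is very weak with probability at most
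$$1-p^\alpha\le\alpha\ln(1/p)\le\alpha(1-p)/p\le3\alpha(1-p).\qquad∎$$

### 4.2. Connecting the nodes to the source and the destination

The *scales* are the numbers $x=\varphi2^{-i}$ for $i=0,\dots,\ell-1$. The sets $A_x=\{a:x\le\rho_a<2x\}$ partition $A$. The *terminals of scale $x$* are the ends of the edges in $A_x$, other than $s$ and $f$.

For $D\subseteq A$ define capacities
$$u^D_a=\begin{cases}\alpha_1\rho_a,&a\in D,\\ L\rho_a,&a\notin D.\end{cases}$$
Let $W$ be the set of weak edges. The auxiliary network $G_W$ has a *regular* copy of every edge $a$, with capacity $u^W_a$. It also has a *special* copy of every weak edge $a$, with capacity $2L\rho_a$. Note that $G_W$ depends on $Y$ only through $W$.

We call $W$ *good* if, for every scale $x$ and every terminal $v$ of that scale, $G_W$ has a feasible flow of value $x/2$ from $v$ to $\{s,f\}$ in which each path has at most $16\ell$ special edges.

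We use the van den Berg–Kesten inequality [13] in the following form. Let a random set $W$ contain the elements of a finite set independently, and let $\mathcal F$ be a family of sets that is closed under taking supersets. Then $W$ contains $r$ pairwise disjoint members of $\mathcal F$ with probability at most $\Pr(W\in\mathcal F)^r$.

**Lemma 2.** *The set $W$ is good with probability at least $1-4^{-\ell}$.*

*Proof.* Fix $x$ and $v$, and let $\mathcal F=\{D\subseteq A:\kappa_v(u^D)<x\}$. This family is closed under supersets. We have $x\le\min\{r_v,\varphi\}$ and $u^W_a\ge\min\{Y_a,L\rho_a\}$. Hence Lemma 1(ii) gives
$$\Pr(W\notin\mathcal F)\ge1/3-2^{-\ell}\ge1/4 .$$
In particular, $\emptyset\notin\mathcal F$. The copies of each edge $a$ in $G_W$ have total capacity at least $L\rho_a$, so $G_W$ always has a feasible flow of value $x$ from $v$ to $\{s,f\}$.

Give special edges cost one and regular edges cost zero. By duality for minimum-cost flows, the minimum cost of such a flow equals
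$$x\,\pi(v)-\sum_{a\in A}u^W_a\,d_a-\sum_{a\in W}2L\rho_a\max\{d_a-1,0\} \tag{3}$$
for some $\pi:N\to\mathbb Z$ with $\pi(s)=\pi(f)=0$. Here $d_a$ is the absolute difference of $\pi$ between the ends of $a$.

For $1\le i\le\pi(v)$, let $C_i$ be the set of edges with exactly one end in $\{\pi\ge i\}$. It separates $v$ from $\{s,f\}$. The sets $D_i=\{a\in C_i\cap W:d_a=1\}$ are pairwise disjoint.

Each edge $a$ lies in at most $d_a$ of the sets $C_i$, and $2(d_a-1)\ge d_a$ when $d_a\ge2$. Therefore the two sums in (3) add up to at least $\sum_iu^{D_i}(C_i)$. It follows that (3) is at most
$$\sum_i\bigl(x-u^{D_i}(C_i)\bigr)\le x\,|\{i:D_i\in\mathcal F\}| .$$
By the van den Berg–Kesten inequality, this exceeds $8\ell x$ with probability at most $(3/4)^{8\ell}\le8^{-\ell}$. If it does not, then at least half of an optimal flow uses paths with at most $16\ell$ special edges. A union bound over the at most $2m\le2^\ell$ pairs $(x,v)$ completes the proof. ∎

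A forest in $G_W$ is *admissible for scale $x$* if it has three properties:

- it consists of two trees, rooted at $s$ and $f$;
- it contains all terminals of scale $x$;
- the path from each of its nodes to the root has at most $32\ell^2$ special edges.

**Lemma 3.** *Let $W$ be good and let $x$ be a scale. Denote the capacities in $G_W$ by $u_e$. There is a distribution over admissible forests $\Gamma$, depending only on $W$ and $x$, such that $\Pr(e\in\Gamma)\le8\ell u_e/x$ for every edge $e$ of $G_W$.*

*Proof.* Identify $s$ and $f$ into a single root. By the separation theorem, it suffices to find, for any edge lengths $w\ge0$, an admissible forest of length at most $(8\ell/x)\sum_ew_eu_e$.

We proceed in rounds. Initially the root and all terminals are *active*. In a round, each active terminal $v$ selects a shortest path to another active node among the paths with at most $32\ell$ special edges. Let $d_v$ be its length.

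Consider the flow from $v$ that exists because $W$ is good. Let $B_v$ be the set of nodes that some path of this flow reaches after length less than $d_v/2$. The sets $B_v$ are pairwise disjoint. Indeed, a common node of $B_v$ and $B_{v'}$ would give a path between $v$ and $v'$ with at most $32\ell$ special edges and length less than $\max\{d_v,d_{v'}\}$.

Each flow path from $v$ has length at least $d_v$. So its edges with an end in $B_v$ have total length at least $d_v/2$. Every edge meets at most two of the sets $B_v$, and therefore
$$\sum_v\frac x2\cdot\frac{d_v}2\le2\sum_ew_eu_e .$$
Thus the paths selected in this round have total length at most $(8/x)\sum_ew_eu_e$.

The selected pairs form a graph on the active nodes in which no terminal is isolated. Properly two-color a spanning tree of each nontrivial component. Keep active only the color class with fewer terminals in each component, together with the root. The number of active terminals drops by at least half, and every dropped terminal is joined to an active node by a selected path.

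After $\ell$ rounds only the root is active. The union of the selected paths has the required length, and it joins each terminal to the root by a path with at most $32\ell^2$ special edges. In this union, take a shortest-path tree from the root with respect to the number of special edges. Keep only the root paths of the terminals, and separate $s$ and $f$ again. ∎

### 4.3. Removing the fragile edges

We reduce the capacities of the fragile edges gradually. All other edges keep their capacities $Y_a$. A fragile edge $a$ starts with capacity $\theta\rho_a\ge Y_a$. Then, for $z=\theta/2,\theta/4,\dots,\theta/2^\ell$, we go through the scales in a fixed order. In *step $(z,x)$*, each fragile edge $a\in A_x$ has its capacity reduced from $2z\rho_a$ to $z\rho_a$.

**Lemma 4.** *Let $c$ and $c'$ be the capacities before and after step $(z,x)$, and let $\mathcal B$ be the event*
$$\Phi(c')\le\min\{\Phi(c),\varphi\}-\varepsilon\varphi .$$
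*For every good $W$ we have $\Pr(\mathcal B\mid W)\le2^{1-4\ell}$.*

*Proof.* We condition on $W$ throughout. Put $R=\varphi/(zx)$ and $j=\lfloor\varepsilon R/8\rfloor$. Since $R\ge2/\theta$, the definitions in (2) give $j\ge\varepsilon R/16\ge4\ell$.

Draw $\Gamma$ as in Lemma 3, independently of $Y$. We call an edge of $G$ a *regular* or a *special forest edge* if the corresponding copy lies in $\Gamma$. Let $H$ consist of the special forest edges and the edges of $W\cap A_x$. All edges of $H$ are weak, and both of their ends lie in $\Gamma$. The vectors $c$ and $c'$ agree outside $H$.

A set $Q\subseteq A$ defines a *labeling* of the nodes of $\Gamma$ by the symbols $s$ and $f$. Each root is labeled by its own name, and the label changes along a forest edge exactly when that edge is in $Q$.

**A guessing procedure.** The procedure sees $W$, $\Gamma$ and the values $Y_a$ for $a\notin H$. It first chooses $Q$ uniformly among the subsets of $A$ with at most $j/\ell$ elements. There are at most $(m+1)^{j/\ell}\le2^j$ such subsets. It then performs $j$ rounds. In each round it finds two nodes $v,v'$ with different current labels, as follows.

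- *Case 1: some edge of $H\setminus Q$ has ends with different labels.* Let $a$ be the first such edge, and let $v,v'$ be its ends.
- *Case 2: there is no such edge.* In $G-H$, with capacities $c$, compute a maximum flow from the nodes labeled $s$ to the nodes labeled $f$. Choose one of its paths with probability proportional to its weight, and let $v,v'$ be its ends.

The *candidates* are the special forest edges outside $Q$ on the root paths of $v$ and $v'$, together with $a$ in Case 1. There are at most $64\ell^2+1$ of them. The procedure adds a uniformly random candidate to $Q$. It fails if a required path or candidate does not exist.

The procedure *wins* if it completes all rounds and the $j$ added edges are all very weak. These edges are distinct members of $H$, and they are chosen without looking at $(Y_a)_{a\in H}$. By independence and Lemma 1(iii),
$$\Pr(\text{win})\le(3\alpha_2/\alpha_1)^j. \tag{4}$$

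For a lower bound, fix an outcome $Y\in\mathcal B$ and a minimum cut $C=\delta(S)$ for $c'$.

**The initial guess.** Let $C'$ be the set of edges of $C$ that are not very weak. We have $c'(C)\le\varphi$. Moreover, $c'_a\ge z\rho_a$ for every edge, and $c'_a\ge\alpha_2\rho_a$ on $C'$. Hence
$$\rho(C)\le\varphi/z,\qquad\rho(C')\le\varphi/\alpha_2 .$$
Let $Q_0$ consist of the regular forest edges in $C$ and the edges of $C'\cap H$. Each member of $Q_0$ is a weak regular forest edge in $C$, another forest edge in $C'$, or an edge of $C'\cap A_x$. Lemma 3 bounds the expected number of the first two kinds, and $|C'\cap A_x|\le\rho(C')/x$. So
$$\mathbb E_\Gamma|Q_0|\le\frac{8\ell}{x}\left(\frac{\alpha_1\varphi}{z}+\frac{2L\varphi}{\alpha_2}\right)+\frac{\varphi}{\alpha_2x}=R\left(8\ell\alpha_1+\frac{(64\ell^2+1)z}{\alpha_2}\right)\le\frac{\varepsilon R}{32\ell}\le\frac j{2\ell}.$$
Here we used (2) and $z\le\theta/2$. By Markov's inequality, $|Q_0|\le j/\ell$ with probability at least $1/2$. In that case the procedure starts with $Q=Q_0$ with probability at least $2^{-j}$.

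**One round.** Suppose that $Q_0\subseteq Q\subseteq C$ and $|Q|\le2j$. We claim that the next added edge belongs to $C$ with probability at least $\alpha_1$.

If $v$ and $v'$ lie on the same side of $S$, then one of them has a label that disagrees with its side. The root path of that node contains an edge of $C\setminus Q$. This edge is special, because all regular forest edges in $C$ belong to $Q_0$. So some candidate lies in $C$.

In Case 1, either $a\in C$ or its ends lie on the same side of $S$. Thus some candidate always lies in $C$.

In Case 2, let $\lambda$ be the value of the computed flow. Take a minimum-capacity edge set that separates the two label classes in $G-H$. Together with $H\cap Q$ it separates $s$ from $f$ in $G$, since the ends of every edge in $H\setminus Q$ have equal labels. Therefore
$$\lambda\ge\Phi(c)-c(H\cap Q).$$
The flow paths whose ends lie on different sides of $S$ use edges of $C\setminus H$. Their total weight is at most
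$$c(C\setminus H)=c'(C\setminus H)\le\Phi(c')-c'(H\cap Q)\le\varphi .$$
We have $c_a-c'_a\le2zx$ for every edge. Hence the remaining paths have total weight at least
$$\Phi(c)-\Phi(c')-2zx|Q|\ge\varepsilon\varphi-4jzx\ge\varepsilon\varphi/2 .$$
So $v$ and $v'$ lie on the same side of $S$ with probability at least $(\varepsilon/2)/(1+\varepsilon/2)\ge\varepsilon/3$.

In both cases the added edge belongs to $C$ with probability at least $\varepsilon/(3(64\ell^2+1))\ge\alpha_1$. This proves the claim.

**Comparison of the two bounds.** Every edge of $(C\cap H)\setminus Q_0$ is very weak. So the procedure wins if it starts with $Q_0$ and adds an edge of $C$ in each round. Averaging over $Y$ gives
$$\Pr(\text{win})\ge\Pr(\mathcal B\mid W)\cdot\tfrac12\cdot2^{-j}\alpha_1^j .$$
Together with (4), this yields
$$\Pr(\mathcal B\mid W)\le2\,(6\alpha_2/\alpha_1^2)^j=2\,(3/8)^j\le2^{1-4\ell}.\qquad∎$$

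*Proof of Theorem 2.* There are $\ell^2$ steps. By Lemmas 2 and 4, the probability that $\mathcal B$ occurs in some step is at most $4^{-\ell}+\ell^22^{1-4\ell}\le2^{-\ell}$. Suppose that it occurs in none.

The quantity $\min\{\Phi(c),\varphi\}$ is initially at least $\min\{\Phi(Y),\varphi\}$. Over all steps it decreases by at most $\ell^2\varepsilon\varphi=\gamma\varphi/2$. After the last step the fragile edges have total capacity at most $m\theta2^{-\ell}\varphi\le\gamma\varphi/2$, and deleting them costs no more than that. ∎

## 5. Algorithm for the Strategic Evader

Theorem 2 suggests keeping the exposure of each edge $a$ below $\theta\rho_a$. Then only fragile edges are detected, and these are dispensable. The evader does not know which edges are fragile, but exponential tolls let her compete with the best flow that avoids them. To account for a limited budget, we credit every edge with a small additional lifetime.

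We may assume $k\le m$, since replacing a larger budget by $m$ changes neither the game nor the benchmark. If every cut has more than $k$ edges, then any choice of unblocked paths gives $\tau=\infty$. So assume that some cut has at most $k$ edges.

Put $K=(1+\eta)k$. Let $\Psi(X)$ be the largest $y$ for which an $s$–$f$ flow of value $y$ is feasible for the capacities $X_a+y/K$. This is the value of a linear program. By the max-flow min-cut theorem,
$$\Psi(X)=\min\left\{\frac{X(C)}{1-|C|/K}:\ C\text{ is a cut and }|C|<K\right\}\ \ge\ \Phi_K(X), \tag{5}$$
and every $y\in[0,\Psi(X)]$ is feasible. The function $\Psi$ is finite, nondecreasing and positively homogeneous.

> **Algorithm 1: Greedy evasion with tolls.**
>
> *Preparation.* Each estimate below is the median of $36\ell+1$ independent samples.
>
> 1. Estimate $\Psi(X)$ and call the result $\varphi$. Put $\beta=\varphi/K$ and $Y_a=X_a+\beta$.
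> 2. Using fresh samples, obtain estimates $\mu_a$ of $Y_a$ and $r_v$ of $\kappa_v(Y)$. Compute the levels $\rho_a$ from them.
> 3. Put $\gamma=\eta/8$ and define $\theta$ by (2). Put $b_a=\gamma\theta\rho_a$, $\Lambda=2\ln m$ and $h=\min_ab_a/\Lambda$.
>
> *Evasion.*
>
> 4. At times $0,h,2h,\dots$, and whenever the blocked set changes, switch to a shortest unblocked path with respect to the tolls
> $$w_a(t)=\frac1{b_a}\exp\left(\frac{\Lambda\,\xi_a(t)}{b_a}\right).$$
> 5. Once some exposure $\xi_a(t)$ reaches $b_a$, use any unblocked path from then on.

The preparation requires $O(\log m)$ samples of $X$, $O(\log m)$ linear programs and $O(m\log m)$ maximum flow computations. Step 4 lasts for time at most $\sum_ab_a$, and the numbers $b_a$ differ by a factor of at most $2m$. Hence there are $O(m^2\log m)$ shortest path computations, plus one for each change of the blocked set.

*Proof of Theorem 1.* By Hoeffding's inequality, an estimate fails to be a central value with probability at most $2e^{-2\ell}$. So all estimates are central with probability at least $1-2^{-\ell}$. Fix such estimates. Lemma 1(i), applied to $X$, and (5) give
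$$\varphi\ge\tfrac13\,\mathbb E\,\Psi(X)\ge\tfrac13\,\mathbb E\,\Phi_K(X). \tag{6}$$

The vector $Y$ meets the assumptions of Section 4. Indeed, $Y_a\ge\beta\ge\varphi/(2m)$. Condition (1) for $Y_a$ is trivial when $y<\beta$, and otherwise it follows from $ry-\beta\ge r(y-\beta)$.

With probability at least $1/3$ we have $\Psi(X)\ge\varphi$, and then $\Phi(Y)\ge\varphi$. Assume that this holds, together with the conclusions of Theorem 2 and Lemma 1(ii). Including the sampling error, all of this has probability at least $1/3-3\cdot2^{-\ell}\ge1/4$. The rest of the argument is deterministic, so it applies to every interdictor.

There is an $s$–$f$ flow $F$ of value $(1-\gamma)\varphi$ that avoids all fragile edges and is feasible for both $Y$ and $L\rho$. Consider a time at which $\xi_a(t)\le b_a$ for all $a$. If a blocked edge $a$ is used by $F$, then it is detected and not fragile, so
$$X_a\le\xi_a(t)\le\gamma\theta\rho_a<\gamma Y_a .$$
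Since $Y_a=X_a+\beta$, this gives $Y_a<\beta/(1-\gamma)$. Therefore the paths of $F$ that meet $I(t)$ have total weight at most
$$\frac{k\beta}{1-\gamma}=\frac{\varphi}{(1+\eta)(1-\gamma)}\le\frac{1-4\gamma}{1-\gamma}\,\varphi\le(1-3\gamma)\varphi .$$
Discard these paths and multiply the remaining weights by $\gamma\theta/L$. The resulting flow avoids $I(t)$, is feasible for $b$, and has value at least
$$\sigma=\frac{2\gamma^2\theta\varphi}{L}.$$
In particular, the evader is not cut off before the first time $t^*$ at which some exposure $\xi_a$ reaches $b_a$.

It remains to bound $t^*$. Let $\Pi(t)=\sum_ab_aw_a(t)$. Then $\Pi(0)=m$ and $\Pi(t^*)\ge e^\Lambda=m^2$. Averaging over the paths of the flow above shows that the path $P$ chosen at a time $t'<t^*$ has total toll at most $\Pi(t')/\sigma$. Until the next choice, each toll grows by a factor of at most $e$. During this interval,
$$\frac{d\Pi}{dt}=\Lambda\sum_{a\in P}w_a(t)\le\frac{e\Lambda}{\sigma}\,\Pi(t).$$
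It follows that $m^2\le m\exp(e\Lambda t^*/\sigma)$, and so
$$\tau\ge t^*\ge\frac{\sigma}{2e}=\Omega\left(\frac{\eta^5\varphi}{\ell^{14}}\right).$$
Together with (6) and $\ell\le12\log m$, this proves the first claim of the theorem. The second follows from $\mathbb E\min\{\Phi_K(X),T\}\le\min\{\mathbb E\,\Phi_K(X),T\}$. ∎

## 6. Conclusions

We considered an evader whose edges are detected after random amounts of use. In undirected networks with independent lifetimes satisfying (1), advance knowledge of the detections is worth at most a polylogarithmic factor in expected survival time against an exhaustive interdictor. The same holds for every budget if the benchmark faces a fully informed interdictor whose budget is larger by a fixed factor. Greedy evasion, on the other hand, can lose a polynomial factor.

The policy needs no look-ahead. The evader estimates once how much traffic each edge could usefully carry. After that she takes shortest paths under tolls that grow with her own past use of the network.

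Three questions remain open. The first is the true order of the gap, which may be constant. The second is whether a similar guarantee holds in directed networks, since Lemmas 3 and 4 both rely on edges being undirected. The third is whether the result extends from survival time to general edge costs, as in the cumulative loss of [8].
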